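# SHARP MOMENT CONDITIONS FOR THE STOCHASTIC APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction.

The method of Robbins and Monro [13] corrects an estimate by one observation at a time. Its gains may be any positive numbers with

$$(1.1)\qquad \sum_{n=1}^\infty\gamma_n=\infty,\qquad \sum_{n=1}^\infty\gamma_n^2<\infty .$$

The standard convergence theorems which admit all these gains, from Blum [4] on, require the correction to have a finite variance at every point. For the identification of a linear system $Y=a\cdot X+Z$ this means fourth moments of the input. The proof of Fukamichi [7] uses them, although least squares needs only second moments. We ask how much is really required.

We keep a finite variance at the root itself. For independent, identically distributed observations, the question then concerns the random Lipschitz constant $L$ of the correction. Its critical exponent turns out to be $4/3$.

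After some preliminaries in Section 2, we prove a general convergence theorem in Section 3. It shows that $P\{L>s\}=O(s^{-4/3})$ is enough when the mean correction is strongly monotone at the root. For smooth convex losses without this property, the exact requirement on the law of $L$ is $P\{L>s\}=O(s^{-2})$.

In Section 4 we show that the first condition is also necessary for every finite-dimensional linear procedure with a stable mean matrix and nondegenerate noise. In particular, for inputs with a finite nonsingular second moment matrix and independent centered noise of finite positive variance, the identification algorithm of [7] converges almost surely for all gains (1.1) **if and only if**

$$P\{\|X\|>x\}=O(x^{-8/3}).$$

In an infinite-dimensional Hilbert space, the exact requirement on the law of $\|X\|$ has the exponent $4$ instead.

In Section 5 we treat averaged estimates with gains proportional to $n^{-\chi}$, $1/2<\chi<1$. For the same finite-dimensional linear procedures, they are efficient if and only if $P\{L>s\}=o(s^{-2/(1+\chi)})$. Sufficiency extends to nonlinear procedures whose mean is strongly monotone and smooth at the root.

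## § 2. Preliminaries and notations.

We shall use three lemmas. The first collects two known results: (i) is due to Robbins and Siegmund [14], and (ii) to Chung [5].

**LEMMA 2.1.** (i) *Let $F_n,\delta_n$ be non-negative and $\mathcal F_n$-measurable, where $\{\mathcal F_n\}$ is a filtration. Suppose that*
$$E\{F_{n+1}|\mathcal F_n\}\le(1+\alpha_n)F_n-\delta_n,$$
*where the $\alpha_n\ge0$ are summable constants. Then, almost surely, $F_n$ has a finite limit and $\sum\delta_n<\infty$.*

(ii) *Let $b_n\ge0$ satisfy $b_{n+1}\le(1-cn^{-s})b_n+c'n^{-t}$ for large $n$, where $c,c'>0$, $0<s<1$ and $t>s$. Then $\limsup n^{t-s}b_n\le c'/c$.*

Put $\psi(t)=\min(t,t^2)$ for $t\ge0$. This function is increasing, and

$$(2.1)\qquad \psi(s+t)\le4\psi(s)+4\psi(t).$$

**LEMMA 2.2.** *Let $W\ge0$ be a random variable, and let $1<q<2$.*

(i) *If $P\{W>s\}\le Ks^{-4/3}$ for all $s>0$, then $E\psi(yW)\le6Ky^{4/3}$ for all $y>0$.*

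(ii) *If $P\{W>s\}=o(s^{-q})$ as $s\to\infty$, then $E\psi(yW)=o(y^q)$ as $y\to0$.*

(iii) *If $EW<\infty$, then $E\psi(yW)=o(y)$ as $y\to0$.*

PROOF. We have $E\psi(yW)=\int_0^\infty\psi'(t)P\{W>t/y\}\,dt$ and
$$\int_0^\infty\psi'(t)t^{-q}dt=\frac2{2-q}+\frac1{q-1}.$$
This gives (i), and (ii) by dominated convergence. For (iii), note that $\psi(yW)/y$ is at most $W$ and tends to $0$. ∎

Lyapunov functions of less than quadratic growth are a familiar device for heavy tails (see e.g. [17]). We use the square root of the classical function.

**LEMMA 2.3.** *Let $V>0$ be a function on a Hilbert space whose gradient is Lipschitz with constant $2$, and let $F=V^{1/2}$. Then*

$$(2.2)\qquad F(x-d)\le F(x)-\frac{\nabla V(x)\cdot d}{2F(x)}+2F(x)\,\psi\Big(\frac{\|d\|}{F(x)}\Big).$$

PROOF. We have $V(x-d)\le V(x)-\nabla V(x)\cdot d+\|d\|^2$. By concavity of the square root, (2.2) therefore holds with the last term replaced by $\|d\|^2/(2F(x))$.

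The choice $d=\nabla V(x)/2$ shows that $\|\nabla V\|^2\le4V$, that is, $\|\nabla F\|\le1$. So (2.2) also holds with the last term replaced by $2\|d\|$. Taking the smaller of the two bounds proves the lemma. ∎

Write $F_\ell(v)=(\ell^2+\|v\|^2)^{1/2}$ for $\ell>0$. For a random vector $d$ with mean zero, (2.2) gives

$$(2.3)\qquad EF_1(u+d)\le F_1(u)+2E\psi(\|d\|).$$

We denote the $r$-dimensional Euclidean space by $\mathbf E_r$ and a real separable Hilbert space by $\mathbf H$. The abbreviation a.s. means almost surely. Gains and initial vectors are non-random. The letters $C,c$ stand for positive constants which may change from line to line.

## § 3. Convergence without second moments.

Let $V\ge0$ be a function on $\mathbf H$ with a Lipschitz gradient, and consider

$$(3.1)\qquad a_{n+1}=a_n-\gamma_n(U_n+W_n).$$

Here $U_n,W_n$ are $\mathcal F_{n+1}$-measurable and conditionally integrable given $\mathcal F_n$. Put
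$$D_n=\nabla V(a_n)\cdot E\{U_n+W_n|\mathcal F_n\}.$$
For $W_n=0$ the following theorem is the classical one on pseudogradient procedures (Polyak and Tsypkin [12]; see also [2], [4], [14]). The new term $W_n$ may have infinite variance, and no further condition on the gains is needed.

**THEOREM 3.1.** *Assume (1.1). Suppose that $D_n\ge0$ and that, for a constant $K$ and all $n$,*

$$(3.2)\qquad E\{\|U_n\|^2|\mathcal F_n\}\le K(1+V(a_n)+D_n),$$

$$(3.3)\qquad P\{\|W_n\|>s\,|\,\mathcal F_n\}\le KD_n^{2/3}s^{-4/3}\quad\text{for all }s>0 .$$

*Then, a.s., $V(a_n)$ has a finite limit and $\sum\gamma_nD_n<\infty$.*

PROOF. Multiplying $V$ by a positive constant changes only $K$, so we may take the Lipschitz constant of $\nabla V$ to be $2$. Put $F_n=(1+V(a_n))^{1/2}$. From (2.1), (2.2) and Lemma 2.2 (i),

$$(3.4)\qquad \begin{aligned}E\{F_{n+1}|\mathcal F_n\}\le F_n&-\frac{\gamma_nD_n}{2F_n}+8K\gamma_n^2\Big(F_n+\frac{D_n}{F_n}\Big)\\&+48K\Big(\frac{\gamma_nD_n}{F_n}\Big)^{2/3}(\gamma_n^2F_n)^{1/3}.\end{aligned}$$

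By Young's inequality, the last term is at most $\gamma_nD_n/(8F_n)+C\gamma_n^2F_n$. Since $\gamma_n\to0$, we obtain for large $n$

$$E\{F_{n+1}|\mathcal F_n\}\le(1+C\gamma_n^2)F_n-\frac{\gamma_nD_n}{4F_n}.$$

Lemma 2.1 (i) now gives both assertions. ∎

From here on, $\xi,\xi_1,\xi_2,\dots$ are independent and identically distributed, and $\mathcal F_n$ is generated by $\xi_1,\dots,\xi_{n-1}$. In $\mathbf E_r$ we consider

$$(3.5)\qquad a_{n+1}=a_n-\gamma_ng(a_n,\xi_n).$$

Put $h(x)=Eg(x,\xi)$. For a fixed vector $a$, write $v_n=a_n-a$.

ASSUMPTION 3.1. The vector $\varepsilon=g(a,\xi)$ has mean zero, and $\sigma^2=E\|\varepsilon\|^2<\infty$.

ASSUMPTION 3.2. There is a non-negative $L=L(\xi)$ with $EL<\infty$ such that $\|g(x,\xi)-g(a,\xi)\|\le L\|x-a\|$ for all $x$.

ASSUMPTION 3.3. There is $\lambda>0$ such that $(x-a)\cdot h(x)\ge\lambda\|x-a\|^2$ for all $x$.

We write $\varepsilon_n$ and $L_n$ for the values at $\xi_n$. We call the problem *convex* if $g(\cdot,\xi)$ is the gradient of a convex function and is Lipschitz with constant $L(\xi)$.

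**THEOREM 3.2.** *Assume (1.1) and Assumptions 3.1 and 3.2.*

(i) *If Assumption 3.3 holds and*
$$(3.6)\qquad P\{L>s\}=O(s^{-4/3}),$$
*then $a_n\to a$ a.s.*

(ii) *If the problem is convex and*
$$(3.7)\qquad P\{L>s\}=O(s^{-2}),$$
*then $a_n$ converges a.s. to a zero of $h$.*

PROOF. Take $V(x)=\|x-a\|^2$, $U_n=\varepsilon_n$ and $W_n=g(a_n,\xi_n)-\varepsilon_n$, so that $D_n=2v_n\cdot h(a_n)$.

(i) We have $\|W_n\|\le L_n\|v_n\|$ and $D_n\ge2\lambda\|v_n\|^2$, so (3.3) holds. Hence $\|v_n\|$ converges and $\sum\gamma_n\|v_n\|^2<\infty$. Since $\sum\gamma_n=\infty$, the limit is zero.

(ii) The inequality of Baillon and Haddad [1] states that

$$(3.8)\qquad\|g(x,\xi)-g(a,\xi)\|^2\le L\,(g(x,\xi)-g(a,\xi))\cdot(x-a).$$

By Markov's inequality it follows that, for every $t>0$,

$$(3.9)\qquad P\{\|W_n\|>s|\mathcal F_n\}\le P\{L>t\}+P\{W_n\cdot v_n>s^2/t\,|\,\mathcal F_n\}\le \frac C{t^2}+\frac{tD_n}{s^2}.$$

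Taking $t=(s^2/D_n)^{1/3}$, or letting $t\to\infty$ if $D_n=0$, we get (3.3).

By (3.8), the equality $(x-a)\cdot h(x)=0$ implies $g(x,\xi)=\varepsilon$ a.s., and hence $h(x)=0$. In particular, Assumptions 3.1 and 3.2 hold at every zero of $h$. Apply Theorem 3.1 at a countable dense set of zeros. It follows that, a.s., $\|a_n-x\|$ converges for all zeros $x$ simultaneously.

Moreover $\liminf D_n=0$, the sequence $\{a_n\}$ is bounded, and $h$ is continuous. Some subsequence therefore tends to a point $x$ with $(x-a)\cdot h(x)=0$. This point is a zero of $h$, so the whole sequence tends to it. ∎

The sharpness of (3.6) will be shown in Section 4. Condition (3.7) is sharp already on the line.

**THEOREM 3.3.** *Let a law on $[0,\infty)$ have finite mean and violate (3.7). Then there are a convex problem in $\mathbf E_1$, satisfying Assumptions 3.1 and 3.2 with $L$ of this law, and non-increasing gains (1.1), such that the sequence started at $a_1=1$ is a.s. unbounded.*

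PROOF. We divide time into stages. Stage $k$ has $N_k$ steps with a constant gain $\beta_k$. With it we associate a number $\omega_k\in(0,1]$ and an interval $I_k=(s_k,s_k']$.

Given the earlier stages and $\omega_k$, put

$$p_k=P\{L>s_k\},\qquad\beta_k=\frac{k}{\omega_ks_k},\qquad N_k=\Big\lceil\frac1{p_k}+\frac1{\beta_k}\Big\rceil .$$

Since $\limsup s^2P\{L>s\}=\infty$, we can choose $s_k>s_{k-1}'$, and then $s_k'$, so that

$$(3.10)\qquad \begin{gathered}N_k\beta_k^2\le2^{-k}\omega_k^2,\qquad\beta_k\le\min(\beta_{k-1},1/s'_{k-1}),\\ p_k\sum_{j<k}N_j\le2^{-k},\qquad N_kP\{L>s_k'\}\le2^{-k}.\end{gathered}$$

For $k=1$ the conditions involving $k-1$ are omitted. These gains are non-increasing and satisfy (1.1).

Stage $k$ contains some $L_n>s_k$ with probability at least $1-e^{-1}$, independently for different $k$. By the Borel–Cantelli lemmas, the following holds a.s.:

(3.11) For infinitely many $k$, the first $n$ with $L_n>s_k$ lies in stage $k$, and $L_n\in I_k$ for this $n$.

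Let $\varepsilon$ be uniform on $[-1,1]$ and independent of $L$. Put
$$g(x,\xi)=\varepsilon+L\,(|x|-\omega_k)_+\operatorname{sign}x\quad\text{if }L\in I_k,$$
and $g(x,\xi)=\varepsilon$ if $L$ lies in no $I_k$. This is a convex problem with $a=0$.

It remains to choose $\omega_k$. Let $\omega_1=1/4$. For $k\ge2$, run the first $k-1$ stages using only $I_1,\dots,I_{k-1}$. The resulting point has a continuous law. Take $\omega_k\le\omega_{k-1}/4$ so small that this point lies in $(-4\omega_k,4\omega_k)$ with probability at most $2^{-k}$. By (3.10), the actual starting point of stage $k$ differs from it with probability at most $2^{-k}$.

Thus, a.s. for all large $k$, stage $k$ starts with $|a_n|\ge4\omega_k$. By (3.10) and Kolmogorov's inequality, the partial sums of $\beta_k\varepsilon_n$ in the stage are also bounded by $\omega_k$ in absolute value, a.s. for all large $k$.

Suppose that the stage starts on the positive side; the other case is symmetric. Since $\beta_ks'_{k-1}\le1$, we have
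$$a_{n+1}\ge\min(a_n,4\omega_k)-\beta_k\varepsilon_n$$
as long as $L_n\le s_k$. Hence $a_n\ge2\omega_k$ up to the time described in (3.11). At that time
$$|a_{n+1}-a_n|\ge\beta_ks_k\omega_k-\beta_k=k-\beta_k .$$
The increments, and therefore the sequence, are unbounded. ∎

REMARK. Suppose that $S_\theta=\{a:a\cdot X\ge\theta\text{ a.s.}\}$ is nonempty, as in the threshold problem of [7]. The proportional correction $a_{n+1}=a_n+\gamma_n(\theta-a_n\cdot X_n)_+X_n$ is a convex problem with $L=\|X\|^2$ and $\varepsilon=0$. It therefore converges a.s. to a point of $S_\theta$ whenever $P\{\|X\|>x\}=O(x^{-4})$.

## § 4. Linear procedures and parameter identification.

We now take, in $\mathbf E_r$,

$$(4.1)\qquad a_{n+1}=a_n-\gamma_n(A_na_n-b_n),$$

where the pairs $\xi_n=(A_n,b_n)$ are independent copies of a pair $(A,b)$.

ASSUMPTION 4.1. The matrix $A$ and the vector $b$ are integrable, and the eigenvalues of $B=EA$ have positive real parts. With $a=B^{-1}Eb$, the vector $\varepsilon=Aa-b$ has a finite nonsingular covariance matrix.

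For symmetric positive semi-definite $A$ and $\gamma_n=1/n$, a first moment is known to suffice (Walk and Zsidó [16]). For $\gamma_n=n^{-\chi}$, Kouritzin and Sadeghi [8] assume a Marcinkiewicz strong law for the $A_n$, which in the independent case amounts to a moment of order $1/\chi$. The theorems of Krasulina [9] and Li [10] for infinite variance likewise compensate a lower moment by faster decreasing gains. Over the whole class (1.1), these conditions lead back to the exponent $2$.

**THEOREM 4.1.** *Under Assumption 4.1, and for any $a_1$, we have $a_n\to a$ a.s. for all gains (1.1) if and only if*

$$(4.2)\qquad P\{\|A\|>s\}=O(s^{-4/3}).$$

*If (4.2) fails, there are non-increasing gains (1.1) for which $\limsup\|a_n\|=\infty$ a.s., although $E\|a_n-a\|\to0$.*

We may replace the inner product by $u\cdot Qv$, where $Q$ is the positive definite solution of $B^tQ+QB=I$. Assumptions 3.1–3.3 then hold with $L=\|A\|$, and the tail conditions are unaffected. We use this inner product whenever we deal with (4.1) in $\mathbf E_r$.

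The reason for (4.2) is the following. The noise keeps $v_n$ at a distance of order $\gamma_n^{1/2}$ from zero, so one matrix of norm $\gamma_n^{-3/2}$ produces a step of order one. The next lemma makes the first statement precise.

**LEMMA 4.1.** *Let Assumptions 3.1–3.3 hold, and let the gains (1.1) be non-increasing. Put $f_n=E(\gamma_n+\|v_n\|^2)^{1/2}$.*

(i) *For large $n$, $f_{n+1}\le(1-\lambda\gamma_n/2)f_n+C\gamma_n^{3/2}$. In particular, $f_n\to0$.*

(ii) *Let $\varepsilon$ have a nonsingular covariance matrix. Let $\mathcal N$ be an infinite set of indices $n>1/\gamma_n$ such that $\gamma_k\le2\gamma_n$ and $f_k\le C\gamma_n^{1/2}$ whenever $n\in\mathcal N$ and $n-1/\gamma_n\le k\le n$. Then for each $\delta>0$ there is $c>0$ such that, for all large $n\in\mathcal N$,*

$$(4.3)\qquad \sup_{\|e\|=1}P\{|e\cdot v_n|\le c\gamma_n^{1/2}\}\le\delta .$$

PROOF. (i) Put $G(y)=E\psi(yL)$. Fix $v$ and $\ell>0$, and write $F=F_\ell(v)$ and $W=g(a+v,\xi)-\varepsilon$. For any random vector $\eta$ with mean zero, (2.1) and (2.2) give

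$$(4.4)\qquad EF_\ell(v-\gamma(W+\eta))\le F-\frac{\lambda\gamma\|v\|^2}{F}+8FG\Big(\frac{\gamma\|v\|}F\Big)+8F\,E\psi\Big(\frac{\gamma\|\eta\|}F\Big).$$

We have $\|v\|^2/F\ge F-\ell$, and $G(\gamma)=o(\gamma)$ by Lemma 2.2 (iii). For small $\gamma$, uniformly in $v$ and $\ell$, it follows that

$$(4.5)\qquad EF_\ell(v-\gamma(W+\eta))\le\Big(1-\frac{3\lambda\gamma}4\Big)F+\lambda\gamma\ell+8F\,E\psi\Big(\frac{\gamma\|\eta\|}F\Big).$$

For $\eta=\varepsilon$ the last term is at most $8\sigma^2\gamma^2/\ell$. Taking $\ell=\gamma_n^{1/2}$ and using $\gamma_{n+1}\le\gamma_n$, we obtain the recursion. It implies $f_n\to0$, because $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

(ii) Let $0<\tau<1$ and $m=n-\lfloor\tau/\gamma_n\rfloor$. Then

$$e\cdot v_n=e\cdot v_m-\sum_{k=m}^{n-1}\gamma_k\,e\cdot\varepsilon_k-R,$$

where
$$E|R|\le EL\sum_{k=m}^{n-1}\gamma_kf_k\le C\tau\gamma_n^{1/2}.$$
Thus $|R|>\tau^{3/4}\gamma_n^{1/2}$ has probability at most $C\tau^{1/4}$.

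The sum of the $\gamma_k\,e\cdot\varepsilon_k$ is independent of $v_m$, and its variance is at least $c\tau\gamma_n$. By Lindeberg's theorem it is asymptotically normal, uniformly in $e$. It therefore falls in any given interval of length $4\tau^{3/4}\gamma_n^{1/2}$ with probability at most $C\tau^{1/4}+o(1)$. For small $\tau$ this proves (4.3), with the constant $\tau^{3/4}$. ∎

PROOF OF THEOREM 4.1. Sufficiency is Theorem 3.2 (i).

Suppose that (4.2) fails. Choose $s_k\to\infty$ such that $p_k=P\{L>s_k\}\ge k^4s_k^{-4/3}$, and such that the numbers $\beta_k=(k/s_k)^{2/3}$ decrease and satisfy $\beta_k\le k^{-4}$. Let stage $k$ consist of
$$N_k=\lceil p_k^{-1}+\beta_k^{-3/2}\rceil$$
steps with gain $\beta_k$. Then $N_k\beta_k\ge1$ and $N_k\beta_k^2\le k^{-8/3}+k^{-2}+k^{-8}$, so (1.1) holds.

By Lemma 4.1 (i), $E\|v_n\|\to0$. The same recursion shows that, in the last three quarters of stage $k$,
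$$f_n\le C\exp(-\lambda\beta_k^{-1/2}/8)+C\beta_k^{1/2}\le C\beta_k^{1/2}.$$
So Lemma 4.1 (ii) applies when $\mathcal N$ is the union of the second halves of all sufficiently late stages. Fix $\delta>0$, and let $c$ be as in (4.3).

Let $e(A)$ be a measurably chosen unit right singular vector for the largest singular value of $A$. Then

$$(4.6)\qquad\|Av\|\ge\|A\|\,|e(A)\cdot v|\quad\text{for all }v.$$

For $n\in\mathcal N$ in stage $k=k(n)$, consider the event
$$\Omega_n=\{L_n>s_k,\ |e(A_n)\cdot v_n|>c\beta_k^{1/2}\}.$$
Write $P\{\Omega_n|\mathcal F_n\}=p_{k(n)}\rho_n$, so that $0\le\rho_n\le1$. As $A_n$ is independent of $v_n$, (4.3) gives $E\rho_n\ge1-\delta$ for large $n\in\mathcal N$. Also $\sum_{\mathcal N}p_{k(n)}=\infty$.

On the event $\sum_{\mathcal N}p_{k(n)}\rho_n<\infty$, the averages of the $\rho_n$ with weights $p_{k(n)}$ tend to zero. These averages are bounded by $1$, and their expectations have lower limit at least $1-\delta$. So this event has probability at most $\delta$. By Lévy's conditional Borel–Cantelli lemma, infinitely many $\Omega_n$ occur with probability at least $1-\delta$.

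On $\Omega_n$ we have
$$\|v_{n+1}-v_n\|\ge c\,\beta_k^{3/2}s_k-\gamma_n\|\varepsilon_n\|=ck-\gamma_n\|\varepsilon_n\| .$$
By (1.1), $\gamma_n\varepsilon_n\to0$ a.s. Since $\delta$ is arbitrary, $\{a_n\}$ is a.s. unbounded. ∎

REMARK. Divergence is not confined to gains built in stages. Let $\gamma_n=\gamma_1n^{-\chi}$ with $1/2<\chi<1$. Then $f_n=O(\gamma_n^{1/2})$ by Lemma 2.1 (ii), so (4.3) holds for all large $n$. If $E\|A\|^{2/(3\chi)}=\infty$, then $\sum P\{L>K_n\gamma_n^{-3/2}\}=\infty$ for some $K_n\to\infty$, and the same proof gives $\limsup\|a_n\|=\infty$ a.s.

We return to the linear system $Y=a\cdot X+Z$, where $Z$ is independent of $X$, $EZ=0$ and $EZ^2<\infty$. The algorithm of [7], applied to independent copies $(X_n,Y_n)$ of $(X,Y)$, is

$$(4.7)\qquad a_{n+1}=a_n-\gamma_nX_n(a_n\cdot X_n-Y_n).$$

This is (4.1) with $A=XX^t$ and $\varepsilon=-ZX$.

**COROLLARY 4.1.** *In $\mathbf E_r$, let $E\{XX^t\}$ be finite and nonsingular, and let $EZ^2>0$. Then (4.7) converges a.s. to $a$ for all gains (1.1) if and only if $P\{\|X\|>x\}=O(x^{-8/3})$.*

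The same algorithm is used in Hilbert space for kernel regression, where at least a fourth moment is customarily assumed (see e.g. Dieuleveut and Bach [6]). There Assumption 3.3 fails, and the answer changes.

**THEOREM 4.2.** *Let $X$ take values in $\mathbf H$, with $E\|X\|^2<\infty$ and $E(X\cdot v)^2>0$ for all $v\ne0$.*

(i) *Suppose that, for all $v$ and $s>0$,*

$$(4.8)\qquad P\{\|X\|\,|X\cdot v|>s\}\le K\,\big(E(X\cdot v)^2\big)^{2/3}s^{-4/3}.$$

*Then (4.7) satisfies $\|a_n-a\|\to0$ a.s., for all $a$, $a_1$ and gains (1.1). Condition (4.8) holds if $P\{\|X\|>x\}=O(x^{-4})$. It also holds if $\|X\cdot v\|_{L^{8/3}}\le C\|X\cdot v\|_{L^2}$ for all $v$.*

(ii) *Let $\mathbf H$ be infinite-dimensional. Let a law on $[0,\infty)$ have a finite second moment and a tail which is not $O(x^{-4})$. Then there are an input $X$ whose norm has this law and which satisfies the standing hypotheses, a vector $a$, and non-increasing gains (1.1), such that (4.7) started at $0$ is a.s. unbounded.*

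PROOF. (i) Put $U_n=-Z_nX_n$, $W_n=(X_n\cdot v_n)X_n$ and $Bv=E\{(X\cdot v)X\}$. Theorem 3.1 applies with $V(x)=\|x-a\|^2$ and $D_n=2v_n\cdot Bv_n$, and gives $\sum\gamma_nD_n<\infty$ a.s. Write

$$v_{n+1}=(I-\gamma_nB)v_n+d_n,\qquad d_n=-\gamma_n(U_n+W_n-Bv_n).$$

The $d_n$ are martingale differences. By (2.1) and Lemma 2.2 (i),

$$\kappa_n:=E\{\psi(\|d_n\|)|\mathcal F_n\}\le C(\gamma_n^2+\gamma_n^{4/3}D_n^{2/3}+\gamma_n^2D_n)\le C(\gamma_n^2+\gamma_nD_n).$$

Hence $\sum\kappa_n<\infty$ a.s.

Take $N$ with $\gamma_n\|B\|\le1$ for $n\ge N$. Define $u_N=0$ and $u_{n+1}=(I-\gamma_nB)u_n+d_n$. Since $I-\gamma_nB$ is a contraction, (2.3) gives
$$E\{F_1(u_{n+1})|\mathcal F_n\}\le F_1(u_n)+2\kappa_n.$$
Let $\delta>0$, and stop the process
$$F_1(u_n)-1+2\delta-2\sum_{k=N}^{n-1}\kappa_k$$
at the first $n$ with $\kappa_N+\dots+\kappa_n>\delta$. The stopped process is a non-negative supermartingale starting at $2\delta$. The maximal inequality yields

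$$(4.9)\qquad P\Big\{\sup_{n\ge N}F_1(u_n)>1+\delta^{1/2}\Big\}\le2\delta^{1/2}+P\Big\{\sum_{n\ge N}\kappa_n>\delta\Big\}.$$

On the other hand, $B$ is positive and injective, and $\sum\gamma_n=\infty$. So $v_n-u_n=\prod_{k=N}^{n-1}(I-\gamma_kB)v_N$ tends to $0$ in norm, by the spectral theorem. Letting $N\to\infty$ and then $\delta\to0$ in (4.9), we get $\|v_n\|\to0$ a.s.

The first sufficient condition for (4.8) follows from the calculation (3.9) with $L=\|X\|^2$. Under the second, apply Minkowski's inequality in $L^{4/3}$ to $\|X\|^2=\sum(X\cdot e_i)^2$, where $\{e_i\}$ is an orthonormal basis. This shows that $\|X\|\in L^{8/3}$. The inequalities of Schwarz and Markov then give (4.8).

(ii) Let $R$ have the given law, and put $L=R^2$. Construct the stages and intervals of (3.10) with $\omega_k=4^{-k}$, taking $s_1$ so large that $P\{0<L\le s_1\}>0$. By (3.10), each $I_k$ has positive probability.

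Let $e_0,e_1,\dots$ be an orthonormal basis. Put $X=Re_k$ if $L\in I_k$, and $X=Re_0$ otherwise. This input satisfies the standing hypotheses. Let $a=\sum_{k\ge1}\omega_ke_k$.

The coordinate $v_n\cdot e_k$ equals $-\omega_k$ up to the first $n$ with $L_n\in I_k$. At the times in (3.11), therefore,
$$\|v_{n+1}-v_n\|\ge\beta_ks_k\omega_k-\gamma_n\|Z_nX_n\|=k-o(1).$$
Hence the sequence is a.s. unbounded. ∎

## § 5. Efficiency of averaged estimates.

Consider (3.5) in $\mathbf E_r$ with

$$(5.1)\qquad\gamma_n=\gamma_1n^{-\chi},\qquad\tfrac12<\chi<1,\qquad q=\frac2{1+\chi},$$

and suppose that, for some matrix $B$,

$$(5.2)\qquad h(x)=B(x-a)+O(\|x-a\|^2)\quad\text{as }x\to a .$$

Under Assumption 3.3, $B$ is nonsingular. We call the average $\bar a_n=n^{-1}\sum_{k\le n}a_k$ *efficient* if

$$(5.3)\qquad n^{-1/2}\sum_{k=1}^n(Bv_k+\varepsilon_k)\to0\quad\text{in probability}.$$

Then $n^{1/2}(\bar a_n-a)$ is asymptotically normal with covariance $B^{-1}E\{\varepsilon\varepsilon^t\}(B^{-1})^t$. For (4.7), condition (5.3) says exactly that $\bar a_n$ differs from the least squares estimate by $o_P(n^{-1/2})$.

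Efficiency was proved by Ruppert [15] and by Polyak and Juditsky [11] for corrections of finite variance. Noise whose variance is infinite at the root leads to stable limits [3], [17]. The following theorem treats the case between these two.

**THEOREM 5.1.** *Let the gains be given by (5.1).*

(i) *Under Assumptions 3.1–3.3 and (5.2), the average is efficient if*

$$(5.4)\qquad P\{L>s\}=o(s^{-q}).$$

(ii) *For (4.1) under Assumption 4.1, the average is efficient if and only if (5.4) holds with $L=\|A\|$.*

PROOF. (i) Fix $K\ge1$. The numbers $\ell_n=Kn^{1/2}\gamma_n$ decrease. Put $F_n=F_{\ell_n}(v_n)$ and

$$\varphi_n=\ell_nF_n-\ell_n^2=\frac{\|v_n\|^2}{1+(1+\|v_n\|^2/\ell_n^2)^{1/2}}.$$

The last expression is increasing in $\ell_n$, and

$$(5.5)\qquad\tfrac13\min(\|v_n\|^2,\ell_n\|v_n\|)\le\varphi_n\le\ell_n\|v_n\|^2/F_n .$$

Note that $q/(2-q)=1/\chi$. By Lemma 2.2 (ii) and Young's inequality, there are numbers $\delta_n\to0$ such that, for $0\le t\le1$,

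$$G(\gamma_nt)\le\delta_n(\gamma_nt)^q\le\delta_n(\gamma_nt^2+\gamma_n^{1/\chi}).$$

Take $\eta=\varepsilon$ in (4.4) and multiply by $\ell_n$. Since $\ell_{n+1}\le\ell_n$, we obtain

$$\begin{aligned}E\{\varphi_{n+1}|\mathcal F_n\}\le\varphi_n&-(\lambda-8\delta_n)\gamma_n\frac{\ell_n\|v_n\|^2}{F_n}\\&+8\delta_n\gamma_n^{1/\chi}(\varphi_n+\ell_n^2)+8\sigma^2\gamma_n^2 .\end{aligned}$$

Here $\gamma_n^{1/\chi}=o(\gamma_n)$ and $\gamma_n^{1/\chi}\ell_n^2=K^2\gamma_1^{1/\chi}\gamma_n^2$. For large $n$, therefore,
$$E\varphi_{n+1}\le(1-\lambda\gamma_n/2)E\varphi_n+(8\sigma^2+1)\gamma_n^2.$$
By Lemma 2.1 (ii) and (5.5), there is a constant $C$ *independent of $K$* such that, for all $n$ beyond some $n_0(K)$,

$$(5.6)\qquad E\{\|v_n\|^2;\ \|v_n\|\le\ell_n\}\le C\gamma_n,\qquad E\{\|v_n\|;\ \|v_n\|>\ell_n\}\le\frac C{Kn^{1/2}}.$$

Now write

$$(5.7)\qquad Bv_k+\varepsilon_k=\frac{v_k-v_{k+1}}{\gamma_k}-R_k-M_k,$$

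where $R_k=h(a_k)-Bv_k$ and $M_k=g(a_k,\xi_k)-\varepsilon_k-h(a_k)$. We sum each term over $k\le n$.

By (5.6), $E\|v_k\|=O(\gamma_k^{1/2})$. Summation by parts then shows that the first sum has mean norm $O(n^{\chi/2})=o(n^{1/2})$.

By (5.2) and Assumption 3.2, $\|R_k\|\le C\psi(\|v_k\|)$. Hence (5.6) gives
$$\limsup_{n\to\infty} n^{-1/2}\sum_{k\le n}E\|R_k\|\le C/K.$$

The $M_k$ are martingale differences with $\|M_k\|\le(L_k+EL)\|v_k\|$. Let $M_k'=M_k$ when $\|v_k\|\le\ell_k$, and $M_k'=0$ otherwise. By (5.6),
$$\limsup_{n\to\infty} n^{-1/2}\sum_{k\le n}E\|M_k-M_k'\|\le C/K.$$
The $M'_k$ are again martingale differences, and $\ell_kn^{-1/2}\le\ell_1n^{-1/2}\to0$. Using (2.3), Lemma 2.2 (ii) for $L+EL$, and then (5.6), we find

$$\begin{aligned}EF_1\Big(n^{-1/2}\sum_{k\le n}M_k'\Big)-1&\le2\sum_{k\le n}E\psi(n^{-1/2}\|M_k'\|)\\&=o\Big(n^{-q/2}\sum_{k\le n}\gamma_k^{q/2}\Big).\end{aligned}$$

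This tends to zero because $q(1+\chi)=2$. Since $K$ is arbitrary, (5.3) follows.

(ii) Only necessity remains. Suppose that (5.3) holds and (5.4) fails. Then
$$p_n:=P\{L>n^{1/q}\}\ge c/n$$
along a subsequence, to which we restrict $n$.

Let $J$ be uniform on the $m$ integers in $(n/4,n/2]$. Let $\xi'=(A',b')$ have the conditional law of $\xi$ given $L>n^{1/q}$. Take both independent of each other and of the observations. Replace $\xi_J$ by $\xi'$, and mark the resulting quantities by primes.

Relative to the original sample, the modified sample has density
$$\frac1{mp_n}\,\#\{j\in(n/4,n/2]:L_j>n^{1/q}\}.$$
Its second moment is at most $1+1/(mp_n)$, which is bounded. By Schwarz's inequality, any function of the sample which tends to zero in probability still does so after the modification. We apply this to (5.3) and to $n^{-1/2}\max_{k\le n}\|\varepsilon_k\|$. Subtraction gives

$$(5.8)\qquad\sum_{k=J+1}^n(v_k'-v_k)=o_P(n^{1/2}).$$

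The first term of this sum is
$$d=-\gamma_J\{(A'-A_J)v_J+\varepsilon'-\varepsilon_J\}.$$
As noted in the Remark of Section 4, $f_k=O(\gamma_k^{1/2})$ and (4.3) holds for all large indices. By (4.6), with probability at least $3/4$,
$$\|A'v_J\|\ge cn^{1/q}\gamma_n^{1/2}=c\gamma_1^{1/2}n^{1/2}.$$
The other terms in the braces are $o_P(n^{1/2})$. Thus, for large $n$,

$$(5.9)\qquad P\{\|d\|\ge c\gamma_nn^{1/2}\}\ge\tfrac12 .$$

Condition on $J$ and on a value $d\ne0$. This does not affect the law of the $A_k$ with $k>J$. The sum in (5.8) equals $\|d\|T$, where

$$T=\sum_{k=J+1}^nu_k,\qquad u_{J+1}=\frac d{\|d\|},\qquad u_{k+1}=(I-\gamma_kA_k)u_k .$$

We shall show that, uniformly in $J$ and $d$, for large $n$,

$$(5.10)\qquad P\{\|T\|\ge c/\gamma_n\}\ge\tfrac12 .$$

Put $\bar u_k=Eu_k$ and $\pi_k=\prod_{J<j<k}(1-\lambda\gamma_j/4)$. Since $\|I-\gamma B\|\le1-\lambda\gamma/4$ for small $\gamma$, we have
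$$\|\bar u_k\|\le\pi_k,\qquad\sum_{k=J+1}^n\pi_k\le\frac4{\lambda\gamma_n},\qquad\pi_{n+1}\to0.$$
As $\gamma_k^{-1}-\gamma_{k-1}^{-1}\to0$, summation by parts gives

$$B\,ET=\sum_{k=J+1}^n\frac{\bar u_k-\bar u_{k+1}}{\gamma_k}=\frac{u_{J+1}}{\gamma_{J+1}}+o(\gamma_n^{-1}).$$

Since $\gamma_{J+1}\le4\gamma_n$, it follows that $\|ET\|\ge(5\|B\|\gamma_n)^{-1}$ for large $n$.

The differences $z_k=u_k-\bar u_k$ satisfy
$$z_{k+1}=z_k-\gamma_k(A_kz_k+\eta_k),\qquad\eta_k=(A_k-B)\bar u_k.$$
Fix $\tau>0$, and apply (4.5) with $\ell=\tau\pi_k$. Its last term is at most $8F\,E\psi(\gamma_k(L+EL)/\tau)$, which is $o(\gamma_k)F$ by Lemma 2.2 (iii). Hence, for large $n$, the numbers $y_k=EF_{\tau\pi_k}(z_k)$ satisfy

$$y_{J+1}=\tau,\qquad y_{k+1}\le(1-\lambda\gamma_k/2)y_k+\lambda\gamma_k\tau\pi_k .$$

By induction $y_k\le4\tau\pi_k$, and so $E\|T-ET\|\le16\tau/(\lambda\gamma_n)$. For small $\tau$, Markov's inequality proves (5.10).

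By (5.9) and (5.10), the sum in (5.8) has norm at least $cn^{1/2}$ with probability at least $1/4$. This contradicts (5.8). ∎

REMARK. Under the hypotheses of Corollary 4.1, the average of (4.7) with gains (5.1) agrees with least squares up to $o_P(n^{-1/2})$ if and only if
$$P\{\|X\|>x\}=o(x^{-4/(1+\chi)}).$$
It does so for every $\chi\in(1/2,1)$ if and only if all moments of $\|X\|$ of order less than $8/3$ are finite.
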